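# THE EXACT ASYMPTOTIC COST OF APPROXIMATION ERROR UNDER ALL-POLICY LINEAR Q-REALIZABILITY AND SPARSE TRANSITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online reinforcement learning when every policy's action values are within $\kappa$ of a linear function of $d$ known features, and every transition puts all but mass $\upsilon$ on $K$ successors. For $A\ge2$ actions, horizon $H\ge 2$, coefficient bound $B\ge H$ and $0<\kappa\le1/2$, we determine the limiting minimax regret per episode exactly. It equals $2\kappa(1-A^{-H})$ when $\upsilon=0$ and is $\Theta(\kappa(1+H\upsilon))$ in general. In this limit, approximation error compounds over the horizon only through transition tails. When $K$ grows with the number of episodes $T$, the limit is an explicit step function of $\log T/\log K$, away from integer values of that ratio. For $T\ge(B/\kappa)^{Cd}$, with $C$ universal, the minimax regret is

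$$\Theta\Big(\kappa T\Big[1+H\upsilon+H\min\Big\{1,\frac{\log (AK)}{\log T}\Big\}\Big]\Big).$$

These lower bounds hold for all algorithms and use one constant feature. The matching algorithms are not computationally efficient.

## 1 INTRODUCTION

Guarantees for reinforcement learning with approximate value functions usually charge the approximation error at every step. Anonymous (2026) studies all-policy linear Q-realizability with error $\kappa$, under *soft sparsity*: each transition is concentrated on $K$ states, up to a tail of mass $\upsilon$. That paper's polynomial-time algorithm has regret

$$\widetilde O\Big(dH^2\sqrt{A\min\{A,d\}KT}+A\min\{A,d\}d^2H^3(\kappa+H\upsilon)T\Big).\tag{1}$$

Its lower bound on the linear term is $2\kappa(1-1/A)T$. It leaves open the necessary dependence on $K$ and the cost of positive tails. We answer both questions for $0<\kappa\le 1/2$ and large episode budgets, when computation is unrestricted.

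The answer comes from one observation. Suppose two state–action pairs have the same features but disjoint futures. A policy can act well after one and badly after the other, so at most $2\kappa$ is at stake along the whole of either future. An environment can charge another $2\kappa$ only after the trajectory has forgotten where it came from. To forget while avoiding states the learner knows, it needs a tail transition or about $\log_KT$ branching steps. The worst case therefore behaves like a counter that goes dead for a while after each mistake.

**Contributions.** The first three assume $A,H\ge2$, $B\ge H$ and $0<\kappa\le1/2$.

1. **A lower bound with the exact constant.** Theorem 3.3 gives a family of hard instances and an upper bound with the same linear coefficient. The square-root term of the upper bound contains $A^H$. In the limit, tails enter through the product $H\upsilon\kappa$, and $d$ does not enter.
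2. **The necessary dependence on $K$.** Corollary 3.4 identifies the best linear coefficient compatible with a $\sqrt{K^pT}$ term. For $\upsilon<1$, it drops at each of $p=1,\dots,H-1$.
3. **Long horizons.** Theorem 3.5 gives the minimax regret up to universal constants once $T\ge(B/\kappa)^{Cd}$. This budget is polynomial for fixed $d$.
4. **A complementary bound for discovery.** Anonymous (2026) also asks whether discovery can store a number of states linear in $d$. For procedures that ignore rewards, as that paper's does, Appendix B shows that accuracy $1/(2d)$ requires $\Omega(d^2K)$ states when $d,K\ge2$.

## 2 RELATED WORK

**Approximate linear realizability.** Subexponential budgets can force a $\sqrt d$ amplification of the error, up to logarithms (Du et al., 2020; Lattimore et al., 2020). For discounted planning, Weisz et al. (2022) identify the factor $\sqrt d/(1-\gamma)$ in that regime. At $\kappa=0$, sample-efficient online learning needs no sparsity (Weisz et al., 2023; Mhammedi, 2025). Table 1 lists the closest results for sparse transitions.

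Table 1: Loss per episode caused by approximation and tails. $F_H$ and $\Psi$ are defined in Section 3.

| Work | Regime | Computation | Loss per episode |
|---|---|---|---|
| Ke et al. (2026) | $K=1$, $\upsilon=0$ | Polynomial | $\widetilde O(\sqrt dH\kappa)$ |
| Anonymous (2026) | Any $K,\upsilon$ | Polynomial | $\widetilde O(A\min\{A,d\}d^2H^3(\kappa+H\upsilon))$ |
| Anonymous (2026) | Any $K,\upsilon$ | Unrestricted | At least $2\kappa(1-1/A)$ |
| This work | $T\to\infty$ | Unrestricted | Exactly $2\kappa F_H(H)$ |
| This work | $T\ge(B/\kappa)^{Cd}$ | Unrestricted | $\Theta(\kappa\Psi)$ |

**Horizon dependence.** Dong et al. (2019) obtain loss $O(H\kappa)$ with approximate state aggregation. For approximately linear optimal values, Du et al. (2024) prove a lower bound $\widetilde\Omega(H\kappa)$ at polynomial budgets by concatenating binary trees. We reuse their construction for the $\log A$ term of Theorem 3.5. The dependence on $K$ and $\upsilon$, and the matching upper bounds, are new to our knowledge.

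**Tools.** The idea that sparsity confines important decisions to a finite set comes from the support cover of Anonymous (2026, Lemma 5.1). That paper's Proposition C.3 also hides labels at unvisited initial states. Counters with dead time are classical (Feller, 1948). Our action rule is sparsemax (Martins & Astudillo, 2016), used as in minimax-regret choice under interval uncertainty (Stoye, 2007). The learners combine importance-weighted exponential weights (Auer et al., 2002), experts indexed by their exceptions (Ben-David et al., 2009), and delayed optimistic updates (Strehl et al., 2006).

## 3 PROBLEM FORMULATION AND MAIN RESULTS

**States, actions, and values.** We use the model of Anonymous (2026). There are disjoint standard Borel layers $\mathcal S_1,\dots,\mathcal S_H$, actions $[A]$, rewards in $[0,1]$, and independent initial states from an arbitrary unknown law. We write $x=(s,a)$ for a pair and omit layer subscripts when the state determines them. Fix a deterministic optimal policy $\pi^\star$, and define the gap $\Delta(s,a)=V^\star(s)-Q^\star(s,a)\ge0$.

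**Assumption 3.1 (All-policy linear action values).** *The known features satisfy $\phi(x)\in\mathbb R^d$ and $\|\phi(x)\|_2\le1$. For each deterministic Markov policy $\pi$ and layer $h$, some $\theta$ with $\|\theta\|_2\le B$ has $|Q^\pi(x)-\phi(x)^\top\theta|\le\kappa$ on all pairs of layer $h$.*

**Assumption 3.2 (Soft sparsity).** *Each pair $x$ before layer $H$ has an unknown set $\mathcal N(x)$ of at most $K$ states with $P(\mathcal N(x)\mid x)\ge1-\upsilon$.*

We call a transition from $x$ into $\mathcal N(x)$ a *core* transition. Except in Appendix B, we assume

$$A,H\ge2,\qquad d,K\ge1,\qquad B\ge H,\qquad 0<\kappa\le\tfrac12,\qquad 0\le\upsilon\le1.$$

**Minimax regret.** An algorithm knows these parameters, sees the features at visited states, and can test states for equality. It may use its whole history and unlimited computation. Define

$$\mathcal R_T=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\sum_{t=1}^T\Big(V^\star(S_1^{(t)})-\sum_{h=1}^HR_h^{(t)}\Big),$$

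where the instances satisfy both assumptions.

**The counter.** Fix $m\in[H]$. Let $\tau\in[m]$ satisfy $\mathbb P(\tau>i)=(1-\upsilon)^i$ for $0\le i<m$. Put $F_m(j)=0$ for $j\le0$, and otherwise

$$F_m(j)=\frac1AF_m(j-1)+\Big(1-\frac1A\Big)\big(1+\mathbb EF_m(j-\tau)\big).\tag{2}$$

This is the expected number of mistakes recorded in $j$ uniform guesses, when the counter resumes $\tau$ steps after each recorded mistake.

**Theorem 3.3 (Matching linear coefficients).** *Let $T\ge1$ and $m\in[H]$.*

*(a) The minimax regret satisfies*

$$\mathcal R_T\ge2\kappa F_m(H)\,T\Big(1-\frac{T}{2K^m}\Big)\qquad\text{and}\qquad\mathcal R_T\ge2\kappa F_H(H)\,T.$$

*The hard instances are finite, with deterministic rewards and a constant feature.*

*(b) For every $\epsilon\in(0,1]$,*

$$\mathcal R_T\le\big(2\kappa F_m(H)+5H\epsilon\big)T+O\Big(BH^4A^H\epsilon^{-5/2}\sqrt{dK^{m-1}T\log(ABT/\epsilon)}\Big).$$

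**Corollary 3.4 (Exact limits).** *Fix $A,H,d,B,\kappa,\upsilon$.*

1. *For fixed $K$, $\mathcal R_T/T\to2\kappa F_H(H)$ as $T\to\infty$.*
2. *If $K\to\infty$ and $\log T/\log K\to\alpha\in(m-1,m)$ for some $m\in[H]$, then $\mathcal R_T/T\to2\kappa F_m(H)$.*
3. *Let $p\in[0,H)$. Consider the constants $\lambda$ for which some $c$ gives $\mathcal R_T\le\lambda T+c\sqrt{K^pT\log(2T)}$ for all $K,T$. Their infimum is $2\kappa F_{\lfloor p\rfloor+1}(H)$.*

**Theorem 3.5 (Long horizons).** *Put $\Psi=1+H\upsilon+H\min\{1,\log(AK)/\log T\}$. There are universal constants $c,C>0$ such that $\mathcal R_T\ge c\kappa\Psi T$ for all $T\ge2$, and $\mathcal R_T\le C\kappa\Psi T$ for all $T\ge(B/\kappa)^{Cd}$.*

**Reading the bounds.** For $m=H$, the probability $q_h$ that the counter is live at step $h$ gives

$$F_H(H)=\Big(1-\frac1A\Big)\sum_{h=1}^Hq_h,\qquad q_1=1,\quad q_{h+1}=\upsilon+\frac{1-\upsilon}{A}q_h.$$

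The limiting loss is thus $2\kappa(1-A^{-H})$ at $\upsilon=0$ and $2\kappa(1-1/A)H$ at $\upsilon=1$. By (5) below, it always lies between $\kappa(1+(H-1)\upsilon)$ and twice that amount.

For fixed $m$, the renewal theorem gives $F_m(H)/H\to1/(\mathbb E\tau+1/(A-1))$ as $H\to\infty$. Take $A=2$, $\upsilon=0$ and large $H$. A bound with no dependence on $K$ must lose about $H\kappa$ per episode. Allowing a $\sqrt{KT}$ term, as in (1), lowers the best possible loss to about $2H\kappa/3$. Allowing $K\sqrt T$ lowers it to about $H\kappa/2$.

## 4 CONSTRUCTION AND ALGORITHM

### 4.1 THE HARD INSTANCES

Fix $m\in[H]$. A state in each layer is a pair $(z,c)$. The *register* $z$ takes $n$ values, and $c\in\{0,\dots,m-1\}$ is the remaining dead time.

- If $m<H$, then $z\in[K]^m$ and $n=K^m$. To *advance* the register, drop its oldest symbol and append a uniform one.
- If $m=H$, then $z\in[n]$ for an arbitrary $n$, and advancing leaves it unchanged.

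Initially $z$ is uniform and $c=0$. Each layer has hidden labels $\sigma_h(z)\in[A]$. Action $a$ is *charged* if $c=0$ and $a\ne\sigma_h(z)$. A charged action pays zero, and every other action pays $2\kappa$.

With probability $\upsilon$, the transition is a *reset*: the register is redrawn uniformly and $c$ becomes zero. Otherwise the register advances, and $c$ becomes $m-1$ after a charge and $\max\{c-1,0\}$ after any other action. Every feature is the first coordinate vector.

The successors reached without a reset number at most $K$, so Assumption 3.2 holds. Actions and labels have no effect on registers or resets, and the register is uniform in every layer.

### 4.2 THE WINDOW LEARNER

Fix $m\in[H]$ and $\epsilon\in(0,1]$. Put

$$\omega=2\kappa+4\epsilon,\qquad M=\big\lfloor50dB^2H^3(m-1)K^{m-1}\epsilon^{-3}\big\rfloor,\qquad u(j)=1+\mathbb EF_m(j-\tau)-F_m(j-1).$$

Equation (2) becomes

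$$F_m(j)=F_m(j-1)+(1-1/A)\,u(j),\tag{3}$$

and Lemma 5.1 will show that $u(j)>0$ for $j\in[H]$.

A *window* $W$ is an interval of layers, possibly empty. Let $\Theta$ be an $\epsilon$-net of the radius-$B$ ball with $|\Theta|\le(1+2B/\epsilon)^d$. Give the $i$th distinct observed state the name $i\in[TH]$.

An *expert* consists of a table assigning actions to at most $M$ names, and a vector $\theta_h\in\Theta$ for each $h\in W$. It follows its table where the table is defined. At any other state $s$ of layer $h$, with $j$ layers of $W$ remaining including $h$, it draws an action from

$$p=\operatorname*{arg\,max}_{p\text{ a distribution on }[A]}\Big\{\sum_ap(a)\,\phi(s,a)^\top\theta_h-\frac{\omega u(j)}2\|p\|_2^2\Big\}.\tag{4}$$

The set $\mathcal E$ of experts satisfies $|\mathcal E|\le(1+ATH)^M(1+2B/\epsilon)^{dH}$.

A *call* begins at the start of an episode if $W$ contains layer one, and otherwise just after the preceding action is chosen. Call $i$ yields a payoff $G_i\in[0,2H]$. The payoff is a function, fixed before the call, of the trajectory through the first state after the window.

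**Procedure 1** WINDOWLEARN$(W,n)$

Set $\gamma=\epsilon/(2H)$, $U=4H^2A^{|W|}/\epsilon$ and $\eta=U^{-1}\sqrt{8\log|\mathcal E|/n}$. On calls $i=1,\dots,n$:

1. Form the distribution $w_i(\pi)\propto\exp\big(\eta\sum_{l<i}\widehat G_l(\pi)\big)$ on $\mathcal E$.
2. With probability $\gamma$, explore by acting uniformly throughout $W$. Otherwise follow one expert drawn from $w_i$.
3. For every expert, set $\widehat G_i(\pi)=\gamma^{-1}\mathbf 1\{\text{explored}\}\,G_i\prod_{h\in W}A\,\pi(A_h\mid S_h)\in[0,U]$.

## 5 ANALYSIS

We first prove the lower bound. We then show that every instance has an expert whose loss obeys the same recursion, and that Procedure 1 competes with it.

### 5.1 THE COUNTER

Take binary *marks* $\xi_1,\dots,\xi_H$ and *resets* $\zeta_1,\zeta_2,\dots$, where $\zeta_l$ refers to the transition out of layer $l$. Define

$$\nu(i)=\min\big(\{i+m\}\cup\{l+1:l\ge i,\ \zeta_l=1\}\big).$$

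This function is nondecreasing, and $\nu(i)>i$. Put $N(i)=0$ for $i>H$. For $i\le H$, put $N(i)=N(i+1)$ if $\xi_i=0$, and $N(i)=1+N(\nu(i))$ if $\xi_i=1$.

Call layers $i_1<i_2<\cdots$ *separated* if $i_{l+1}\ge\nu(i_l)$ for all $l$. Subsets of separated sets are separated.

**Lemma 5.1 (Properties of the counter).**

*(i) For every $i$, $N(i+1)\le N(i)\le1+N(\nu(i))$.*

*(ii) $N(i)$ is the largest size of a separated set of marked layers in $[i,H]$.*

*(iii) Let all marks and resets be independent, with means $1-1/A$ and $\upsilon$ respectively. For $j\in[H]$, we have $\mathbb EN(H-j+1)=F_m(j)>F_m(j-1)$ and*

$$\Big(1-\frac1A\Big)\max\big\{\lceil j/m\rceil,\ 1+(j-1)\upsilon\big\}\le F_m(j)\le\min\big\{j,\ \lceil j/m\rceil+(j-1)\upsilon\big\}.\tag{5}$$

*If $\upsilon<1$, then $F_m(H)$ is strictly decreasing in $m\in[H]$.*

*Proof.* For (i), use backward induction. The claim at later indices gives

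$$N(i+1)\le1+N(\nu(i+1))\le1+N(\nu(i)),$$

and $N(i)$ equals one of the two ends.

For (ii), the layers counted by the recursion are separated. Conversely, for any separated set of marked layers, (i) gives $N(i)\ge N(i_1)\ge1+N(i_2)\ge\cdots$.

For (iii), $\nu(i)-i$ has the law of $\tau$, and the event $\{\nu(i)=l\}$ is independent of $N(l)$. Taking expectations gives (2). With positive probability the first of the $j$ layers carries the only mark, which gives strict growth in $j$.

For the lower bound in (5), count the marks in either of two separated sets. One consists of every $m$th layer, starting with the first. The other consists of the first layer and all layers entered by a reset. For the upper bound, cut the layers after every $m$th one and at every reset. A separated set meets each piece at most once.

Finally, increasing $m$ cannot increase $N(1)$, by (ii). It decreases $N(1)$ when there are no resets among the $H$ layers and the only marks are at $1$ and $m+1$. ∎

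### 5.2 THE LOWER BOUND

**Lemma 5.2 (Realizability).** *Every instance of Section 4.1 satisfies Assumption 3.1.*

*Proof.* Fix a deterministic Markov policy $\pi$ and a pair $x=((z,c),a)$ of layer $h$. Let $z_l$ be the register at layer $l$. Define

$$\xi_h=\mathbf 1\{a\ne\sigma_h(z)\},\qquad\xi_l=\mathbf 1\{\pi_l(z_l,0)\ne\sigma_l(z_l)\}\quad(l>h).$$

Let $i\ge h$ be the first layer with zero dead time, or $H+1$ if there is none. The number of charges is $N(i)$. Since $c\le m-1$, we have $i\le\nu(h)$. Lemma 5.1(i) gives

$$N(\nu(h))\le N(i)\le1+N(\nu(h)).$$

Run all starting pairs of layer $h$ with the same resets and random draws. Their registers agree in layers $\nu(h),\dots,H$, so $N(\nu(h))$ does not depend on $x$. Hence every $Q^\pi(x)$ in this layer lies in $[v-2\kappa,v]$, where

$$v=2\kappa\big(H-h+1-\mathbb EN(\nu(h))\big).$$

The coefficient $v-\kappa$ has error at most $\kappa$ and magnitude at most $2\kappa H\le B$. ∎

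**Lemma 5.3 (Regret).** *With independent uniform labels, every algorithm has expected regret at least $2\kappa F_m(H)\,T(1-T/(2n))$.*

*Proof.* An optimal policy is never charged, so each charge costs $2\kappa$. In each episode, mark layer $h$ when the learner's action differs from $\sigma_h(z_h)$, whether or not the counter is live. The number of charges is $N(1)$ for these marks.

Call layer $h$ of episode $t$ *fresh* if its register did not occur at layer $h$ in an earlier episode. Condition on all registers and resets. At a fresh layer, the label has affected no earlier observation or mark. The new mark therefore has conditional mean $1-1/A$ given the past.

Replace the marks at all other layers by independent Bernoulli variables of that mean. The resulting *ideal* marks are i.i.d. and independent of all registers and resets. Let $I_t$ be the set of layers counted in episode $t$ under the ideal marks. Then $\mathbb E|I_t|=F_m(H)$.

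The fresh members of $I_t$ form a separated set of actual marks. By Lemma 5.1(ii), there are at least that many charges. Given episode $t$'s registers, resets and ideal marks, each layer is fresh with probability $(1-1/n)^{t-1}$. The expected number of charges is thus at least $F_m(H)(1-(t-1)/n)$. Sum over $t$. ∎

### 5.3 A COVER WITH NO ERROR AMPLIFICATION

For a finite set $Z$ of states, let $\mathcal A_Z(s)=\{\pi^\star(s)\}$ if $s\in Z$, and $\mathcal A_Z(s)=[A]$ otherwise. Set $\ell_Z^{(i)}(x)=0$ if $i=0$ or $x$ lies in layer $H$. Otherwise put

$$\ell_Z^{(i)}(x)=\sum_{s\in\mathcal N(x)}P(s\mid x)\max_{a\in\mathcal A_Z(s)}\big\{\Delta(s,a)+\ell_Z^{(i-1)}(s,a)\big\}.\tag{6}$$

Write $\ell_Z=\ell_Z^{(m-1)}$. This is the largest expected sum of gaps over the next $m-1$ layers, stopped at the first noncore transition, for a policy that follows $\pi^\star$ on $Z$. It is nonincreasing in $Z$. Each value involves finitely many states, so the sets $\mathcal N(x)$ need not be selected measurably.

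**Lemma 5.4 (Two-sided linear bound).** *There are a set $Z$ with $|Z|\le M$ and vectors $\theta_h$ of norm at most $B$ such that every pair $x$ of layer $h$ satisfies*

$$Q^\star(x)-\kappa-\epsilon\ \le\ \phi(x)^\top\theta_h\ \le\ Q^\star(x)-\ell_Z(x)+\kappa+\epsilon.\tag{7}$$

*Proof.* By monotonicity, we may treat each layer $h$ separately and take the union of the resulting sets. Put $k=\lceil4B^2/\epsilon^2\rceil$ and $n=\lceil4H^2k/\epsilon\rceil\le25H^2B^2/\epsilon^3$. Start from $Z_0=\varnothing$.

*Step 1. Extract disjoint obstructions.* Suppose (7) has no solution for $Z_{i-1}$ in the radius-$B$ ball. Each constraint defines a compact convex subset of the ball. By Helly's theorem, at most $d+1$ constraints are already infeasible. The minimax theorem then gives nonnegative weights $w_i^-,w_i^+$ on these constraints, of total mass one, such that

$$\Lambda_i(\theta)+\Gamma_i(\theta)>\epsilon\qquad\text{whenever }\|\theta\|_2\le B,\tag{8}$$

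where

$$\begin{aligned}\Lambda_i(\theta)&=\sum_xw_i^-(x)\big\{Q^\star(x)-\phi(x)^\top\theta-\kappa\big\},\\ \Gamma_i(\theta)&=\sum_xw_i^+(x)\big\{\phi(x)^\top\theta-Q^\star(x)+\ell_{Z_{i-1}}(x)-\kappa\big\}.\end{aligned}$$

From the support of $w_i^+$, follow core transitions for up to $m-1$ steps, using the maximizing actions in (6) with fixed tie-breaking. All starting pairs lie in one layer, so each reached state receives one action. Let $Y_i$ be the reached states outside $Z_{i-1}$. Then $|Y_i|\le(d+1)(m-1)K^{m-1}$.

Let $\beta_i$ use these actions on $Y_i$ and $\pi^\star$ elsewhere. The difference $Q^\star-Q^{\beta_i}$ is the expected sum of all later gaps, and gaps are nonnegative. Therefore

$$Q^{\beta_i}(x)\le Q^\star(x)-\ell_{Z_{i-1}}(x)\qquad\text{when }w_i^+(x)>0.\tag{9}$$

Put $Z_i=Z_{i-1}\cup Y_i$ and repeat. The sets $Y_i$ are disjoint. It suffices to show that $n$ rounds are impossible, since $Hn(d+1)(m-1)K^{m-1}\le M$.

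*Step 2. Combine a random sample of obstructions.* Suppose there are $n$ rounds. Draw $I_1,\dots,I_k$ independently and uniformly from $[n]$. Let $\beta$ follow $\beta_{I_l}$ on each $Y_{I_l}$ and $\pi^\star$ elsewhere. Let $\vartheta$ be its layer-$h$ coefficient from Assumption 3.1. By that assumption and (9),

$$\Lambda_i(\vartheta)\le\sum_xw_i^-(x)\,(Q^\star-Q^\beta)(x),\qquad\Gamma_i(\vartheta)\le\sum_xw_i^+(x)\,(Q^\beta-Q^{\beta_i})(x).$$

If two policies agree outside a set, their action values differ by at most $H$ times the probability that the first visits the set. Any trajectory meets at most $H$ of the disjoint sets $Y_i$. It therefore meets one of $k$ independently sampled sets with probability at most $Hk/n$.

Apply this with $\pi^\star$ as the first policy. Then condition on $I_l$ and apply it with $\beta_{I_l}$ and the other sampled indices. We obtain

$$\mathbb E\Lambda_i(\vartheta)\le H^2k/n\quad(i\in[n]),\qquad\mathbb E\Gamma_{I_l}(\vartheta)\le H^2k/n\quad(l\in[k]).\tag{10}$$

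*Step 3. Compare the sample with the full average.* The affine function $D=\frac1n\sum_i\Gamma_i-\frac1k\sum_l\Gamma_{I_l}$ has $\mathbb ED(0)=0$. Each $\Gamma_i$ has gradient of norm at most one, so $\mathbb E\|\nabla D\|_2\le k^{-1/2}$. Since $D(\vartheta)\le D(0)+B\|\nabla D\|_2$, we get $\mathbb ED(\vartheta)\le B/\sqrt k$.

Average (8) over $i$ at $\theta=\vartheta$ and use (10). This yields

$$\epsilon<2H^2k/n+B/\sqrt k\le\epsilon,$$

a contradiction. ∎

### 5.4 LOSS OF THE COMPARISON POLICY

Take $Z$ from Lemma 5.4, and round each $\theta_h$ to $\Theta$. For a window $W$, let $\pi^\circ$ follow $\pi^\star$ on $Z$ and use (4) with the rounded vectors elsewhere.

**Lemma 5.5 (The counter bounds the loss).** *From any state with $j$ layers of $W$ remaining, the expected sum of the gaps of $\pi^\circ$ over those layers is at most $\omega F_m(j)$.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Fix a state $s$ of layer $h$ and put $a^\star=\pi^\star(s)$. Let $C(a)$ be the expected sum when the first action is $a$. By induction, $C(a^\star)\le\omega F_m(j-1)$. This settles the case $s\in Z$.

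Suppose $s\notin Z$, and let $f(a)$ be the linear score with the rounded vector. Apply the left inequality of (7) to $a^\star$ and the right one to $a$. Allowing for rounding,

$$\Delta(s,a)+\ell_Z(s,a)\le f(a^\star)-f(a)+\omega.\tag{11}$$

Number the subsequent transitions from one. Let $\rho$ be the minimum of $m$, $j$, and the index of the first noncore transition. The gaps in layers $h+1,\dots,h+\rho-1$ have expected sum at most $\ell_Z(s,a)$. By the Markov property and induction, the remaining gaps have expected sum at most $\omega\mathbb EF_m(j-\rho)$.

Assumption 3.2 gives $\mathbb P(\rho>i)\ge(1-\upsilon)^i$ for $i<\min\{m,j\}$. Thus $\rho$ stochastically dominates $\min\{\tau,j\}$, and $\mathbb EF_m(j-\rho)\le\mathbb EF_m(j-\tau)$. Write $u=u(j)$. Using (11) for $a\ne a^\star$, we obtain, for every action,

$$C(a)\le\omega F_m(j-1)+f(a^\star)-f(a)+\omega u\,\mathbf 1\{a\ne a^\star\}.$$

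The first-order condition for (4), in the direction of the point mass at $a^\star$, is

$$f(a^\star)-\sum_ap(a)f(a)\le\omega u\big(p(a^\star)-\|p\|_2^2\big).$$

Combine the last two displays and use $\|p\|_2^2\ge1/A$ and (3):

$$\sum_ap(a)C(a)\le\omega F_m(j-1)+\omega u\big(1-\|p\|_2^2\big)\le\omega F_m(j).\qquad∎$$

### 5.5 REGRET OF THE WINDOW LEARNER

Let $v_i^\circ$ be the expected payoff of following $\pi^\circ$ in call $i$, given the history at the start of the call.

**Lemma 5.6 (Guarantee for WINDOWLEARN).** *With probability at least $1-\delta$, a run either does not complete its $n$ calls or satisfies*

$$\frac1n\sum_{i=1}^n(v_i^\circ-G_i)\le\epsilon+4U\sqrt{\frac{\log(|\mathcal E|/\delta)}n}.\tag{12}$$

*Proof.* For any sequence of gains in $[0,U]$, exponential weights with our $\eta$ has regret at most $U\sqrt{(n/2)\log|\mathcal E|}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). On each history, some expert agrees with $\pi^\circ$ at every observed state: its table lists the observed members of $Z$. Hence, pathwise,

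$$\sum_i\big(\widehat G_i(\pi^\circ)-\langle w_i,\widehat G_i\rangle\big)\le U\sqrt{(n/2)\log|\mathcal E|}.$$

Put $D_i=G_i-\langle w_i,\widehat G_i\rangle+\widehat G_i(\pi^\circ)-v_i^\circ\in[-2U,2U]$, with $D_i=0$ for calls that never occur. Importance weighting is conditionally unbiased for each fixed expert and for $\pi^\circ$. Exploration costs at most $2H\gamma=\epsilon$. Thus the conditional mean of $D_i$ is at least $-\epsilon$.

By Azuma–Hoeffding, $-\sum_iD_i\le n\epsilon+2U\sqrt{2n\log(1/\delta)}$ with probability at least $1-\delta$. Adding the two bounds gives (12). ∎

### 5.6 PROOF OF THE MAIN THEOREM

**Theorem 3.3(a).** By Lemmas 5.2 and 5.3, every algorithm has an admissible instance with regret at least $2\kappa F_m(H)T(1-T/(2n))$. For $m<H$, use $n=K^m$. For $m=H$, let $n\to\infty$.

**Theorem 3.3(b).** Run Procedure 1 with $W=[H]$, $n=T$, and the episode return as payoff. Lemma 5.5 gives $v_i^\circ\ge\mathbb EV^\star(S_1)-\omega F_m(H)$. Lemma 5.6 with $\delta=1/(2T)$ then gives

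$$\mathcal R_T\le(\omega F_m(H)+\epsilon)T+16H^2A^H\epsilon^{-1}\sqrt{T\log(2T|\mathcal E|)}+H.$$

Now use $F_m(H)\le H$ and $\log(2T|\mathcal E|)=O\big(dB^2H^4K^{m-1}\epsilon^{-3}\log(ABT/\epsilon)\big)$.

**Corollary 3.4.** For part 1, take $m=H$, let $T\to\infty$, and then let $\epsilon\to0$. Part 2 follows in the same way, because $T/K^m\to0$ and $K^{m-1}\log T/T\to0$.

For part 3, put $m=\lfloor p\rfloor+1$. Theorem 3.3(b) allows every $\lambda>2\kappa F_m(H)$. Part 2 with $\alpha\in(p,m)$ excludes every $\lambda<2\kappa F_m(H)$, since the square-root term is then $o(T)$. ∎

## 6 DISCUSSION

**Conclusion.** For $0<\kappa\le1/2$ and $B\ge H$, the linear coefficient in (1) cannot be reduced below $2\kappa F_2(H)$ while the other term grows as $\sqrt{KT}$. It cannot be reduced below $2\kappa F_H(H)$ under any dependence on $K$. Both values can be approached.

**Remaining gaps.** Our learners enumerate exponentially many experts, and the exact constants come with a factor $A^H$ in the square-root term. We do not know which constants are attainable in polynomial time. Theorem 3.5 needs a budget exponential in $d$, and the $\sqrt d$ lower bounds cited in Section 2 show that some such condition is necessary. Our results do not determine the coefficient of $\sqrt T$ at $\kappa=0$.

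## A PROOF OF THEOREM 3.5

### A.1 LOWER BOUND

We prove three bounds whose maximum is $\Omega(\kappa\Psi T)$.

**Tails.** Theorem 3.3(a) and (5) give

$$\mathcal R_T\ge\kappa\big(1+(H-1)\upsilon\big)T.\tag{13}$$

**Branching.** For $K\ge2$, put $m=\lceil\log T/\log K\rceil\le2\max\{1,\log T/\log K\}$. If $m\le H$, then Theorem 3.3(a) and (5) give $\mathcal R_T\ge\kappa HT/(2m)$. If $m>H$, the same bound follows from (13).

**Actions.** This is the construction of Du et al. (2024) with $A$ actions. Put $L=\lceil\log(2T)/\log A\rceil\le3\max\{1,\log T/\log A\}$. We claim that $\mathcal R_T\ge\kappa HT/(2L)$. By (13), we may assume $L\le H$.

Use $\lfloor H/L\rfloor$ blocks of $L$ layers, followed by reward-free padding. The state records the actions taken in the current block. The block's last action pays $2\kappa$ if the completed string equals a hidden string, drawn uniformly and independently for each block. All other rewards are zero, and all paths merge when the block ends.

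Transitions are deterministic. In each layer, a policy's action values lie in an interval of length $2\kappa$, so a constant feature satisfies Assumption 3.1. Until a block's hidden string is played, observations do not depend on it. The string is therefore played within $T$ episodes with probability at most $T/A^L\le1/2$. Each block contributes regret at least $\kappa T$, which proves the claim. ∎

### A.2 UPPER BOUND

We connect short windows by optimistic learning on aggregated pairs, in the spirit of Dong et al. (2019). Set

$$\epsilon=\kappa,\qquad m=L=\min\Big\{H,\ 1+\Big\lfloor\frac{\log T}{4\log(AK)}\Big\rfloor\Big\},\qquad\delta=\frac1{HT^2}.$$

Then $\omega=6\kappa$. Let $n=\lceil16U^2\epsilon^{-2}\log(|\mathcal E|/\delta)\rceil$, computed for a window of $L-1$ layers. The right side of (12) is then at most $2\epsilon$ for every window of at most that length. Put

$$b=\omega\big(1+F_L(L)\big)+2\epsilon\le14\kappa+6\kappa L\upsilon,$$

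where the inequality uses (5).

**Algorithm.** Split the layers into $\lceil H/L\rceil$ consecutive blocks of length at most $L$. In each block's first layer, group the pairs into *cells* by the nearest point to their feature in an $(\epsilon/B)$-net of the unit ball. There are at most $J=(1+2B/\epsilon)^d$ cells per block. Within a cell, $Q^\star$ varies by at most $2\kappa+2\epsilon\le\omega$.

Each cell has a score $\overline Q$, initially $H$. It also has its own run of Procedure 1, whose window is the rest of the block. Let $\overline V(s)$ be the largest score among the cells of the pairs $(s,a)$, with $\overline V=0$ at termination.

At the start of a block, choose an action attaining $\overline V(s)$ and call its cell's learner. The payoff $G$ is the block's total reward plus $\overline V$ at the next block's first state. After an episode in which a run completes $n$ calls with average payoff $\overline G$, set $\overline Q\leftarrow\min\{\overline Q,\overline G+b\}$ and start a new run.

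**Optimism.** At most $HT$ runs receive a call. Apply Lemma 5.6 conditionally at each run's first call. With probability at least $1-1/T$, every completed run satisfies (12).

On this event, each score stays at least the supremum of $Q^\star$ over its cell. To see this, use induction over episodes. If the claim holds during a run, then $\overline V\ge V^\star$ in all its calls. For the pair $x_i$ that starts call $i$, Lemma 5.5 gives

$$v_i^\circ\ge Q^\star(x_i)-\omega F_L(L)\ge\sup_{\text{cell}}Q^\star-\omega-\omega F_L(L).$$

Thus (12) implies $\overline G+b\ge\sup_{\text{cell}}Q^\star$, and the update preserves the claim.

**Regret.** Within an episode, the differences $\overline Q-G$ telescope over the blocks to $\overline V(S_1)$ minus the return. By optimism, their sum over all calls bounds the regret.

A completed run contributes at most $n(b+\overline Q_{\rm old}-\overline Q_{\rm new})$ to this sum. Each score falls by at most $H$ in total, and each cell's unfinished run contributes at most $nH$. Including the failure event,

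$$\mathcal R_T\le\lceil H/L\rceil\,bT+2H^2Jn+H.$$

The first term is at most $(28H/L+12H\upsilon)\kappa T=O(\kappa\Psi T)$.

If $L=1$, then $M=0$. If $L\ge2$, then $A\le T$. In both cases, $H\le B$ and $B/\kappa\ge4$ give a universal $C_0$ with

$$2H^2Jn+H\le(B/\kappa)^{C_0d}(A^2K)^{L-1}\log T\le(B/\kappa)^{C_0d}\sqrt T\log T.$$

This is at most $\kappa T$ when $T\ge(B/\kappa)^{Cd}$ and $C$ is large enough. ∎

## B A LOWER BOUND FOR DISCOVERY WITHOUT REWARDS

The discovery procedure of Anonymous (2026) makes no use of rewards. It stores $\widetilde O(d^2K)$ states per layer, although a cover of size $(2d-1)K$ exists. We show that such procedures cannot avoid the extra factor $d$.

Take $H=A=2$, $B\ge1$ and $\kappa=\upsilon=0$. Call $Z\subseteq\mathcal S_2$ *adequate* if some policy that plays action 1 on $\mathcal S_2\setminus Z$ has expected return within $1/(2d)$ of optimal.

**Proposition B.1 (Size of the stored set).** *Let $d,K\ge2$ and $T\ge1$. Suppose a procedure runs at most $T$ episodes, ignores rewards, and returns an adequate set $Z$ with probability at least $3/4$ on every instance. Then $\mathbb E|Z|\ge d^2(K-1)/4$ on some instance.*

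*Proof.* Let the initial state $(i,l)$ be uniform on $[d]\times[8T^2]$. Let $\mathcal S_2=[d]\times[d]\times[K-1]$, and call the middle coordinate the *group*. With coordinate vectors $e_i$, set

$$\phi((i,l),a)=e_i,\qquad\phi((i,j,k),a)=\mathbf 1\{a=2\}e_j.$$

Fix a group $j^\star$. Action 2 pays one in this group, and all other rewards are zero. For each initial state, draw $y(i,l)$ independently and uniformly from $\{(i,j,k):j\ne j^\star\}$, once and for all. Both actions at $(i,l)$ lead to each $(i,j^\star,k)$ with probability $1/(d(K-1))$, and otherwise to $y(i,l)$.

Each pair in layer one has $K$ successors. The layer-two coefficient is $e_{j^\star}$. For every policy, the layer-one action values depend only on $i$ and lie in $[0,1/d]$. Both assumptions therefore hold. The optimal return is $1/d$, and an adequate set must contain at least half of group $j^\star$.

Consider the reference process in which every episode draws $(j,k)$ afresh and uniformly. Averaged over $y$, the procedure's observations can be coupled with this process until an initial state repeats. A repeat has probability at most $1/16$.

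The reference process does not depend on $j^\star$. Under it, for each group, $Z$ contains at least half of that group with probability at least $11/16$. So $\mathbb E|Z|\ge\frac{11}{32}|\mathcal S_2|$ under the reference process. Applying the coupling once more gives $\mathbb E|Z|\ge\frac9{32}|\mathcal S_2|$ on average over $y$, and hence on some instance. ∎
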